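\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\newenvironment{proof}[1][Proof]{\paradot{#1}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\vspace{1ex}}
\def\eps{\varepsilon}
\def\Y{{\cal Y}}
\def\F{\mathbb{F}}
\def\t{\theta}
\def\Cost{\mbox{\sl Cost}}
\def\ICost{\mbox{\sl ICost}}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Right Model, Wrong State:\\ A Sharp Factor Two for Feature Markov Processes
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well one can predict from the state that is selected by
the Cost criterion of Sunehag and Hutter. Their consistency theorem
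says that the Hidden Markov Model attached to the selected feature
map converges to the truth whenever the class allows it. We prove
that the state then has log loss at most twice the entropy rate, and
that two is the best possible constant. For the lower bound we
construct a source and a single map whose presence makes the
criterion select nearly useless states, whatever else the class
contains. We also treat side information, and we show that no
constant factor holds for maps whose Cost is only nearly optimal.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:Intro}

A method that compresses a long history into one of finitely many
states invites two questions. How much of what was predictable can
still be predicted from the state? If the model that is built on the
states is the true one, must the states be good?

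Sunehag and Hutter \cite{SH10} study such a method as a foundation
for feature reinforcement learning \cite{Hut09,NSH11}. A feature map
$\Phi$ turns the observations $y_t$ into states $s_t$. Counting
transitions and emissions gives a Hidden Markov Model (HMM), and the
$\Cost$ of $\Phi$ is the negative log-likelihood of the observations
under this HMM plus a penalty for the number of states. For finite
classes of bounded-memory finite state machines they show that
minimizing $\Cost$ eventually yields the best available HMM. Their
aim is a state that summarizes the history, and they name the next
symbol, the next several symbols and the entropy rate as possible
senses of optimality. The theorem concerns the last of these. It is
a statement about the HMM, and it leaves the predictive value of
$s_t$ itself open.

Our goal is to determine how far the theorem extends to the other two
senses. We call a map \emph{exact} if its limiting HMM generates the
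true distribution. We measure a state by the smallest log loss with
which one can predict from it. The benchmark is the entropy rate $h$,
which is the loss per symbol when the whole history is known. We
prove the following.
\begin{enumerate}
\item If the class contains an exact map, then the selected state
eventually has loss at most $2h$ per symbol, at every horizon.

\item The constant $2$ cannot be lowered. There are a source and an
exact map such that, in \emph{every} finite class containing this
map, $\Cost$ with the BIC penalty selects states with loss almost
$2h$. They predict hardly better than a constant state. This happens
for any prescribed finite range of horizons, and it happens even when
the class also contains a map with loss $h$.

\item A map whose $\Cost$ per symbol is at most $(1+\eps)h$ can have
loss $h/\eps$.
\end{enumerate}

The closest earlier results concern the hidden state of an HMM.
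Birch \cite{Bir62} showed that predicting from the hidden state costs
at most the entropy rate. This does not apply to $s_t$, which shares
only its transition and emission frequencies with the hidden state.
It is also known that generating a process can take less memory than
predicting it \cite{LA09,RJMC17}, and that a window of logarithmic
length predicts an HMM almost optimally \cite{SKLV18}. In those works
the generator is free. Here it has to arise by counting from a
deterministic machine that reads the generator's own output. This
constraint is what limits the loss, and meeting it is the main
difficulty in the example. We know of no earlier upper or lower bound
on the loss of an exact map.

Several of our tools are borrowed. The upper bound uses a
conditionally independent copy of a random variable, as in
\cite{ZY98}. The example uses the limited independence of the values
of a random polynomial \cite{Jof74}, Reed--Solomon decoding
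\cite{RS60}, and the fact that a line and a point on it have little
common information \cite{Muc98,CMRSV02}.

Section \ref{sec:Prelim} fixes the setting. Section \ref{sec:Upper}
proves a general entropy inequality that gives the factor two.
Section \ref{sec:Example} constructs the example, and Section
\ref{sec:Small} shows that no exact map of the same size or smaller
does better. Section \ref{sec:Main} combines these results in the
main theorem. Section \ref{sec:Side} deals with side information and
with inexact maps, and Section \ref{sec:Conc} concludes.

\section{Preliminaries}\label{sec:Prelim}

We first recall the setting of \cite{SH10} and then define the loss
of a state. Logarithms are natural, $H$ is Shannon entropy and
$y_{m:n}=y_m,...,y_n$.

\paradot{Sources and Maps}
A finite state machine (FSM) over a finite alphabet $\Y$ updates its
state by a rule $s_t=\psi(s_{t-1},y_t)$. It has \emph{bounded memory}
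if, for some $\kappa$ and all inputs, $y_{t-\kappa:t}$ determines
$s_t$. In this article a \emph{map} $\Phi$ is a bounded-memory FSM,
and $S(\Phi)$ is its number of states.

A \emph{source} is a sequence sampled ergodically from such a
machine. That is, the law of each symbol given the past depends only
on the previous state, and the Markov chain of states is irreducible.
We use the two-sided stationary version and denote its law by $P$.
Thus all machines have been warmed up before counting starts, and
$(s_t,y_t)$ is stationary and ergodic for every map. We write $h$ for
the entropy rate and $H_1=H(y_t)$ for the entropy of one symbol.

\paradot{The Cost Criterion}
The HMM $\t(\Phi)=(T,E)$ lives on the states of positive probability
and is given by
\begin{equation}\label{eq:theta}
  T_{s,s'} ~=~ Pr(s_{t+1}=s'|s_t=s),\qquad
  E_{s,y} ~=~ Pr(y_t=y|s_t=s).
\end{equation}
The matrix $T$ is irreducible, and its stationary law is the law of
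$s_t$. Let $P_\t$ be the stationary output law of the HMM $\t$. Let
$\hat\t_n$ consist of the empirical frequencies that correspond to
(\ref{eq:theta}) after $n$ steps. The likelihood of an HMM is
\begin{equation}\label{eq:lik}
  Q_\t(y_{1:n}) ~=~ \sum_{z_{0:n}}\mu(z_0)\prod_{t=1}^n
  T_{z_{t-1},z_t}E_{z_t,y_t},
\end{equation}
where $\mu$ is any fixed positive starting vector. The criterion is
\[
  \Cost_n(\Phi) ~=~ -\log Q_{\hat\t_n}(y_{1:n})+pen(n,S(\Phi)),
\]
where $pen(n,S)/n\to0$ for each $S$.

\begin{definition}[exact map, separating penalty]
A map $\Phi$ is exact if $P_{\t(\Phi)}=P$. A penalty is separating if
$(pen(n,S+1)-pen(n,S))/\log\log n\to\infty$ for each $S$.
\end{definition}

The BIC penalty is separating. So is every penalty $m(S)\log n$ with
$m$ strictly increasing.

\begin{definition}[loss of a state]
The loss of $\Phi$ at horizon $r\geq1$ is
$\ell_r(\Phi)=H(y_{t+1:t+r}|s_t)$.
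\end{definition}

This is the least expected log loss of any forecast of the next $r$
symbols that is based on $s_t$. It lies between $rh$ and $rH_1$.
Since $s_{t+r}$ is a function of $s_t$ and $y_{t+1:t+r}$, the chain
rule gives
\begin{equation}\label{eq:subadd}
  \ell_{r+r'}(\Phi) ~\leq~ \ell_r(\Phi)+\ell_{r'}(\Phi).
\end{equation}
Every source has an exact map with $\ell_r=rh$, namely its generating
machine with the last symbol added to the state.

\section{Exact Maps Lose At Most A Factor Two}\label{sec:Upper}

We start with a generic result, in which the states need not come
from a machine. It says that the entropy rate of the HMM
(\ref{eq:theta}) is at least the average of the prediction loss and
the filtering loss of the states.

\begin{theorem}[prediction plus filtering]\label{thm:ineq}
Let $(s_t,y_t)$ be any stationary process with finitely many values,
and let $h_\t$ be the entropy rate of the output of the HMM
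(\ref{eq:theta}), started from the law of $s_t$. Then
\[
  H(y_{t+1}|s_t)+H(y_t|s_t) ~\leq~ 2h_\t.
\]
In particular, every exact map has $\ell_r(\Phi)\leq2rh$ for all $r$.
\end{theorem}

\begin{proof}
We equip the HMM with an input $u_t$ in addition to its output
$\tilde y_t$. Draw $z_0$ from the law of $s_0$. At step $t$, first
draw $(u_t,z_t)$ from the law of $(y_1,s_1)$ given $s_0=z_{t-1}$, and
then draw $\tilde y_t$ from $E_{z_t,\cdot}$, each time with fresh
randomness. Then $(z_{t-1},u_t,z_t)$ is distributed as
$(s_0,y_1,s_1)$, and $(z_t,\tilde y_t)$ is the stationary HMM.

The pairs $(u_t,z_t)$ and $(\tilde y_t,z_t)$ have the same law, and
$\tilde y_{t+1:n}$ is independent of $(u_t,\tilde y_t)$ given $z_t$.
Hence $(u_t,\tilde y_{t+1:n})$ and $(\tilde y_t,\tilde y_{t+1:n})$
have the same law. Using the chain rule backwards in time, we get
\[
  H(u_{1:n}|\tilde y_{1:n})
  ~\leq~ \sum_{t=1}^nH(u_t|\tilde y_{t+1:n})
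  ~=~ \sum_{t=1}^nH(\tilde y_t|\tilde y_{t+1:n})
  ~=~ H(\tilde y_{1:n}).
\]
Therefore $H(u_{1:n},\tilde y_{1:n})\leq2H(\tilde y_{1:n})$. On the
other hand,
\begin{eqnarray}
  H(u_{1:n}) &\geq& \sum_{t=1}^nH(u_t|u_{1:t-1},z_{t-1})
  ~=~ nH(y_1|s_0),\label{eq:input}\\
  H(\tilde y_{1:n}|u_{1:n}) &\geq& H(\tilde y_{1:n}|u_{1:n},z_{0:n})
  ~=~ nH(y_1|s_1).\nonumber
\end{eqnarray}
Add these two bounds, divide by $n$ and let $n\to\infty$. For an
exact map $h_\t=h$, so $\ell_1\leq2h$, and (\ref{eq:subadd}) extends
this to every $r$.
\end{proof}

\begin{remark}[when nothing is lost]\label{rem:one}
If the state determines the last symbol, as it does for non-empty
suffix trees, then $u_t=\tilde y_t$. By (\ref{eq:input}), an exact map
then has $\ell_r=rh$. The same holds if emissions are attached to
transitions, as in the criterion of \cite[Section 7]{Hut09}, because
the output of the HMM is then $u_t$ itself.
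\end{remark}

Section 6 of \cite{SH10} notes that without side information the sum
(\ref{eq:lik}) reduces to the path followed by the machine. This is
so, given $z_0$, when the state determines the last symbol. The main
theorem of \cite{SH10} covers all bounded-memory FSMs, and for these
many hidden paths can contribute. The next section exploits this.

\section{A Map That Loses A Factor Two}\label{sec:Example}

The idea comes from a machine with $k$ slots that, on reading
$(j,v)$, writes the value $v$ into slot $j$. Under uniform input, its
HMM overwrites a random slot with a random value and then emits the
content of an \emph{independently} chosen slot. About half of the
written values are overwritten before they are ever emitted. The
output therefore has about half the entropy of the input.

This map is not exact for that output, since it would notice the
repeated values. We hide them by adding a random polynomial, and we
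arrange that the machine and the source use different polynomials.
The machine then has the same transition and emission frequencies on
the output of its HMM as on uniform input.

\paradot{Parameters}
Choose integers $k,w,M$ and a prime $q$, in this order. Put
\[
  d=2k+1,\qquad L=M^2,\qquad N=L+3,\qquad \eta=e^{-M/(32k^2)},
\]
and require that
\begin{equation}\label{eq:par}
  k\geq4,\quad w\geq2d+6,\quad M\geq4k(k+w),\quad
  \eta\leq\frac1{16wL},\quad q\geq8wL.
\end{equation}
Each condition holds once the parameter being chosen is large enough.
Let $\F$ be the field with $q$ elements and $[k]=\{1,...,k\}$. For
$\alpha\in\F^{k+1}$ and $\beta\in\F^w$ define the polynomial
\[
  g_{\alpha,\beta}(t) ~=~ \sum_{m=0}^k\alpha_mt^m+\sum_{m=1}^w\beta_mt^{k+m}.
\]

\paradot{The Machine}
The alphabet is the disjoint union of four types of symbols. A
\emph{block} is a string of $N$ symbols, at positions $-2,...,L$,
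whose types are as follows.
\begin{center}
\begin{tabular}{l|l|l}
position & symbol & memory of $\Phi^*$ after the symbol\\ \hline
$-2$ & $\#$ & empty\\
$-1$ & $(c,a)\in\F\times\F^d$ & $(c,a)$\\
$0$ & $(A,B,a')\in\F^w\times\F^w\times\F^d$ & $(\alpha,\beta,x)\in\F^{k+1}\times\F^w\times\F^k$\\
$1,...,L$ & $(j,v)\in[k]\times\F$ & $(\alpha,\beta,x)$
\end{tabular}
\end{center}
A state of $\Phi^*$ consists of a position and the memory shown in
the table. At position $0$ the machine sets
\[
  \beta:=A+cB,\qquad (\alpha,x):=a+a',
\]
and forgets everything else. At position $t\geq1$ it sets
\[
  x_j:=v-g_{\alpha,\beta}(t)
\]
and leaves the rest of its memory unchanged. The symbol $\#$ sends
every state to position $-2$. Any other symbol that does not continue
the current block leads to an idle state, which is left only on $\#$.

If none of the last $N$ symbols is $\#$, then the machine is idle. So
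it has bounded memory. Its size is
\begin{equation}\label{eq:size}
  S(\Phi^*) ~=~ 2+q^{d+1}+(L+1)q^{w+d} ~\leq~ q^{w+d+1}.
\end{equation}

\paradot{The Source}
Let $U$ be the stationary law of a concatenation of independent
uniformly random blocks. Let $\t^*$ be the HMM (\ref{eq:theta}) of
$\Phi^*$ under $U$. Our source is
\[
  P ~:=~ P_{\t^*}.
\]
When we discuss a single block, we condition on the alignment of the
blocks and index time by the position.

\begin{lemma}[description of the source]\label{lem:source}
Under $P$ the blocks are independent, and each is generated as
follows. Draw, independently and uniformly,
\[
  y_{-1},\quad y_0=(A,B,a'),\quad \gamma\in\F,\quad
  \alpha\in\F^{k+1},\quad x^0\in\F^k,
\]
and $i_t,j_t\in[k]$, $\xi_t\in\F$ for $1\leq t\leq L$. Put
$\beta=A+\gamma B$. Let $x^t$ be $x^{t-1}$ with coordinate $i_t$
replaced by $\xi_t$. Then
\begin{equation}\label{eq:out}
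  y_t=(j_t,v_t),\qquad v_t=x^t_{j_t}+g_{\alpha,\beta}(t)
  \qquad(1\leq t\leq L).
\end{equation}
Moreover, $P$ is a source in the sense of Section \ref{sec:Prelim}.
\end{lemma}

\begin{proof}
The blocks are independent because there is only one state at
position $-2$. At position $-1$ the HMM moves to a uniform state and
emits it.

Under $U$, the memory at position $0$ is uniform and independent of
the memory at position $-1$. The tuple $(c,B,a',\alpha,\beta,x)$ is a
bijective image of $(c,a,A,B,a')$, so it is uniform. Hence the state
with memory $(\alpha,\beta,x)$ emits $(\beta-\gamma B,B,a')$ with
fresh uniform $\gamma,B,a'$. This gives the stated joint law up to
position $0$.

At later positions the memory stays uniform under $U$. A transition
replaces a uniform coordinate of $x$ by a uniform value. Given the
new memory, the symbol just read has a uniform index $j$ and the value
$x_j+g_{\alpha,\beta}(t)$. The HMM draws its emission afresh from this
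conditional law, which gives (\ref{eq:out}).

Finally, every block has positive probability, as we see by taking
$i_t=j_t$ and suitable $\xi_t$. Consider the FSM whose states are the
non-empty proper prefixes of blocks, together with one state that
waits for $\#$. The symbol $\#$ always starts a new prefix. Completed
blocks and all other misplaced symbols lead to the waiting state.
This FSM has bounded memory, it generates $P$, and its chain is
irreducible.
\end{proof}

From now on $\alpha,\beta,\gamma$ and $x^t$ denote the hidden
variables of Lemma \ref{lem:source}. They are to be distinguished
from the memory that $\Phi^*$ builds when it reads the output. For
instance, the machine computes $A+cB$ while the source uses
$A+\gamma B$.

\begin{proposition}[$\Phi^*$ is exact]\label{prop:exact}
Let $\Phi^*$ read a sequence with law $P$. At each position $t$, the
symbol $y_t$ is uniform on its type and independent of the previous
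state $s_{t-1}$. Consequently $\t(\Phi^*)=\t^*$ and $\Phi^*$ is exact.
\end{proposition}

\begin{proof}
For $t\leq0$ the first claim is immediate from Lemma
\ref{lem:source}. Let $t\geq1$. For each index that occurs in
$j_{1:t-1}$, take the time of its last occurrence, and let $I$ be the
set of these times. Then $|I|\leq k$, and $s_{t-1}$ is a function of
$y_{-1}$, $y_0$, $j_{1:t-1}$ and $(v_\tau)_{\tau\in I}$.

Condition on all the variables drawn in Lemma \ref{lem:source} except
$\alpha$. This fixes $I$. Up to fixed shifts, the $v_\tau$ with
$\tau\in I\cup\{t\}$ are now the values of a uniform polynomial of
degree at most $k$ at no more than $k+1$ distinct points. So they are
independent and uniform. Hence $v_t$ is uniform and independent of
$(s_{t-1},j_t)$. The index $j_t$ is uniform and independent of all
earlier symbols. This proves the first claim.

The same claim holds under $U$. By induction over the positions,
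starting from the single state at position $-2$, the triple
$(s_{t-1},y_t,s_t)$ has the same law under $P$ as under $U$. Thus
$\t(\Phi^*)=\t^*$, and $P_{\t^*}=P$ by definition.
\end{proof}

\begin{proposition}[entropy of the source]\label{prop:entropy}
We have
\[
  h ~\leq~ \Big(\frac k{2k-1}+\frac{2w+3d+2}N\Big)\log q+2\log k
\]
and
\[
  \frac LN\log q ~\leq~ H_1 ~\leq~
  \Big(1+\frac{2w+2d+1}N\Big)\log q+\log(4k).
\]
\end{proposition}

\begin{proof}
Say that $\xi_t$ is \emph{read} if slot $i_t$ is emitted at some
position $\tau\geq t$ before it is overwritten again. This depends
only on $i_{1:L}$ and $j_{1:L}$. A first reading at $t+m$ requires
$m$ emissions and $m$ overwritings to miss the slot. So $\xi_t$ is
read with probability at most
\[
  \sum_{m\geq0}\Big(1-\frac1k\Big)^{2m}\frac1k ~=~ \frac k{2k-1}.
\]
The block is a function of $i_{1:L}$ and $j_{1:L}$, of the $\xi_t$
that are read, and of $(y_{-1},y_0,\gamma,\alpha,x^0)$, which consists
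of $2w+3d+2$ field elements. Since $Nh$ is the entropy of a block,
the first bound follows. The bounds on $H_1$ hold because a symbol is
uniform given its type, and there are four types.
\end{proof}

\section{Smaller Maps Do No Better}\label{sec:Small}

Section \ref{sec:Example} already shows that the constant in Theorem
\ref{thm:ineq} is sharp. However, the criterion might escape the
example by finding another exact map that is smaller than $\Phi^*$
and predicts well. We now rule this out. The symbols $A$ and $B$ were
put into the block for this purpose.

\begin{proposition}[all small exact maps predict badly]\label{prop:small}
Let $P$ be the source of Section \ref{sec:Example}. Every exact map
with $S(\Phi)\leq q^{w+d+1}$ satisfies
\[
  \ell_w(\Phi) ~\geq~ \Big(1-\frac{2M+2}N\Big)(w-2d-5)\log q.
\]
\end{proposition}

The symbol $y_0$ reveals the line $\Lambda=\{A+cB:c\in\F\}$, and the
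end of the block reveals the point $\beta$ on it. A small HMM cannot
store the line, so it has to choose a point at once and keep it. The
machine has the same transition frequencies as its HMM, so it too
chooses a point and keeps it. It almost always chooses the wrong one,
and then it has no room left for the right one. Three lemmas make
this precise.

\begin{lemma}[the end of the block reveals $\beta$]\label{lem:decode}
There is a function $\hat\beta$ of $y_{L-2M+1:L}$ with
$Pr(\hat\beta\neq\beta)\leq\eta$. In particular
$Pr(\hat\beta\notin\Lambda)\leq\eta$.
\end{lemma}

\begin{proof}
Split the last $2M$ positions into $M$ pairs $(\tau,\tau+1)$. Call a
pair \emph{matched} if $j_\tau=j_{\tau+1}$. Call a matched pair
\emph{good} if $i_{\tau+1}\neq j_\tau$ and \emph{bad} otherwise. For a
good pair, (\ref{eq:out}) gives $v_{\tau+1}-v_\tau=G(\tau)$, where
$G(\tau)=g_{\alpha,\beta}(\tau+1)-g_{\alpha,\beta}(\tau)$. The
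polynomial $G$ has degree less than $k+w$. It determines $\beta$
because $q$ is a prime larger than $k+w$.

The number of good pairs minus the number of bad pairs is a sum of
$M$ independent variables in $[-1,1]$, each with mean
$(k-2)/k^2\geq1/(2k)$. By Hoeffding's inequality it is at least
$M/(4k)\geq k+w$, except with probability $\eta$. Any other
polynomial of degree less than $k+w$ fits fewer than $k+w$ good
pairs. So, outside the exceptional event, $G$ fits strictly more
matched pairs than any other such polynomial. We compute $\hat\beta$
from a polynomial that fits the most matched pairs.
\end{proof}

For the rest of the section, fix $\Phi$ as in Proposition
\ref{prop:small}. We compare two stationary processes. In the
\emph{real run} $(s_t,y_t)$ the machine $\Phi$ reads the source. In
the \emph{hidden run} $(z_t,y_t)$ the HMM $\t(\Phi)$ generates the
symbols. The sequence $y$ has law $P$ in both runs. By
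(\ref{eq:theta}) we also have the equalities in law
\begin{equation}\label{eq:pairs}
  (s_t,s_{t+1})\sim(z_t,z_{t+1}),\qquad (s_t,y_t)\sim(z_t,y_t).
\end{equation}

\begin{lemma}[states know the position]\label{lem:phase}
The equalities (\ref{eq:pairs}) remain true conditionally on the
position of time $t$ in its block.
\end{lemma}

\begin{proof}
In the hidden run, the symbols up to time $t$ and the symbols after
time $t$ are independent given $z_t$. Each of the two determines the
position of $t$. So, given $z_t$, the position is independent of
itself, which means that it is a function $\varphi(z_t)$. It follows
that $\varphi$ advances cyclically by one in each transition, and that
$y_t=\#$ exactly when $\varphi(z_t)=-2$. By (\ref{eq:pairs}) both facts
hold almost surely in the real run as well. So $\varphi(s_t)$ is the
position in the real run, and we can condition (\ref{eq:pairs}) on
the value of $\varphi$.
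\end{proof}

We again index time by the position. Put $\delta=2\eta+1/q$. By
(\ref{eq:par}) we have $\delta\leq1/(4wL)$.

\begin{lemma}[hidden states commit to a point]\label{lem:commit}
There are functions $\lambda_t$ from states to $\F^w$ such that, in
the hidden run, $Pr(\lambda_t(z_t)\neq\hat\beta)\leq\delta$ for
$0\leq t\leq L-2M$.
\end{lemma}

\begin{proof}
Let $p(\cdot|z)$ be the law of $\hat\beta$ given $z_t=z$, and let
$\lambda_t(z)$ be a most likely value. Draw $X$ and $X'$ from
$p(\cdot|z_t)$, independently and with fresh randomness. Since
$\sum_bp(b|z)^2\leq\max_bp(b|z)$, we have
\[
  Pr(\lambda_t(z_t)\neq\hat\beta) ~\leq~ Pr(X\neq X').
\]
The line $\Lambda$ and $\hat\beta$ are independent given $z_t$, so
$(\Lambda,X)$ and $(\Lambda,X')$ are both distributed as
$(\Lambda,\hat\beta)$. By Lemma \ref{lem:decode}, $X$ and $X'$ lie on
$\Lambda$ except with probability $2\eta$.

For $c\neq c'$ the pair $(A+cB,A+c'B)$ is uniform on $\F^{2w}$. Hence
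two fixed distinct points both lie on $\Lambda$ with probability at
most $q^{2-2w}$. Therefore
\begin{eqnarray*}
  Pr(X\neq X'\mbox{ and }X,X'\in\Lambda)
  &=& \sum_z\sum_{b\neq b'}p(b|z)p(b'|z)Pr(z_t=z\mbox{ and }b,b'\in\Lambda)\\
  &\leq& S(\Phi)\,q^{2-2w} ~\leq~ q^{d+3-w} ~\leq~ 1/q.
\end{eqnarray*}
Adding the two probabilities gives $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
By Lemmas \ref{lem:decode} and \ref{lem:commit}, the hidden run
satisfies
\[
  Pr(\lambda_0(z_0)\notin\Lambda)\leq\delta+\eta,\qquad
  Pr(\lambda_\tau(z_\tau)\neq\lambda_{\tau+1}(z_{\tau+1}))\leq2\delta
\]
for $0\leq\tau<L-2M$. The first event involves only $(z_0,y_0)$ and
the second only $(z_\tau,z_{\tau+1})$. By Lemma \ref{lem:phase}, the
same bounds hold in the real run with $s$ in place of $z$. From here
on we work in the real run, with $y$ generated as in Lemma
\ref{lem:source}.

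Fix $t$ with $0\leq t\leq L-2M$. Let $c'\in\F$ be the first solution
of $\lambda_0(s_0)=A+c'B$, and let $c'=0$ if there is none. This is a
function of the symbols up to position $0$, so it is independent of
$\gamma$. Except with probability
\[
  (\delta+\eta)+2t\delta+1/q ~\leq~ 2L\delta ~\leq~ \frac1{2w},
\]
we therefore have
\[
  \lambda_t(s_t)=A+c'B,\qquad \beta=A+\gamma B,\qquad c'\neq\gamma.
\]
In that case we can solve for $(A,B)$ from $(s_t,\beta,\gamma,c')$.
Fano's inequality gives
\begin{eqnarray*}
  2w\log q ~=~ H(A,B)
  &\leq& H(s_t,\beta,\gamma,c')+\log2+\frac1{2w}\cdot2w\log q\\
  &\leq& (w+d+1)\log q+H(\beta|s_t)+4\log q.
\end{eqnarray*}
So $H(\beta|s_t)\geq(w-d-5)\log q$.

Next, $t+w\leq L$ because $w\leq2M$. The collection
$W=(i_\tau,j_\tau,\xi_\tau)_{\tau>t}$ is independent of
$(s_t,\alpha,\beta,x^t)$. Given $(\alpha,x^t,W)$, the symbols
$y_{t+1:t+w}$ determine $\sum_m\beta_m\tau^{k+m}$ at $w$ distinct
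non-zero points $\tau$, and hence they determine $\beta$. Thus
\begin{eqnarray*}
  H(y_{t+1:t+w}|s_t) &\geq& H(\beta|s_t,\alpha,x^t,W)
  ~=~ H(\beta|s_t,\alpha,x^t)\\
  &\geq& H(\beta|s_t)-d\log q ~\geq~ (w-2d-5)\log q.
\end{eqnarray*}
This holds at $N-2M-2$ of the $N$ positions. Conditioning on the
position cannot increase entropy, so averaging over the positions
gives the claim.
\end{proof}

\section{The Main Result For The Selected State}\label{sec:Main}

It remains to see which maps the criterion selects. The first part of
the next lemma is the consistency result of \cite{SH10} in the form
that we need. We include a proof because our HMMs have zero entries.
The other two parts show that a separating penalty prefers $\Phi^*$
to every larger map. Write
\[
  \Delta_n(\Phi) ~=~ \log P(y_{1:n})-\log Q_{\hat\t_n}(y_{1:n}).
\]
Minimizing $\Cost_n(\Phi)$ is the same as minimizing
$\Delta_n(\Phi)+pen(n,S(\Phi))$.

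\begin{lemma}[data coding costs]\label{lem:select}
For every source and every map $\Phi$, the following hold almost
surely.
\begin{enumerate}
\item If $\Phi$ is exact, then $\Delta_n(\Phi)=o(n)$. Otherwise
$\liminf_n\Delta_n(\Phi)/n>0$.
\item $\Delta_n(\Phi)\geq-O(\log\log n)$.
\item For the source of Section \ref{sec:Example},
$\Delta_n(\Phi^*)\leq O(\log\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\t=\t(\Phi)$. The counts are additive functionals of the finite
irreducible Markov chain formed by sufficiently long windows of $y$.
So $\hat\t_n$ eventually has the same zeros as $\t$, and the law of
the iterated logarithm gives
\begin{equation}\label{eq:lil}
  \|\hat\t_n-\t\|_\infty ~\leq~ C_0\sqrt{(\log\log n)/n}
\end{equation}
for all large $n$, with a non-random $C_0$. Comparing (\ref{eq:lik})
term by term gives $Q_{\hat\t_n}(y_{1:n})=e^{o(n)}Q_\t(y_{1:n})$.

1. The likelihood $Q_\t$ is within a constant factor of $P_\t$, which
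settles the exact case. If $P_\t\neq P$, choose a word to which they
give different probabilities. Let $G_n$ be the set of strings of
length $n$ in which the frequency of this word is closer to its
probability under $P$ than to that under $P_\t$. Eventually
$y_{1:n}\in G_n$. Deviations in the law of large numbers for a finite
irreducible Markov chain are exponentially unlikely, so
$Q_\t(G_n)\leq e^{-2\sigma n}$ for some $\sigma>0$ and all large $n$.
Hence
\[
  Pr\big(y_{1:n}\in G_n\mbox{ and }
  Q_\t(y_{1:n})\geq e^{-\sigma n}P(y_{1:n})\big) ~\leq~ e^{-\sigma n},
\]
and the Borel--Cantelli lemma applies.

2. Let $V$ be the polytope of arrays $\nu$, indexed by the non-zero
entries of $\t$, that have entries in $[-1,1]$ and $\t$-weighted sum
zero in each row. By (\ref{eq:lil}) there is a constant $C$ such that,
for large $i$ and $2^{i-1}<n\leq2^i$, we have entrywise
\[
  \hat\t_n ~=~ \t\cdot(1+\rho_i\nu) ~\leq~ \t\cdot e^{\rho_i\nu}
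  \quad\mbox{for some }\nu\in V,\qquad \rho_i=C\sqrt{2^{-i}\log i}.
\]
Expression (\ref{eq:lik}) is increasing in the entries. At
$\t\cdot e^{\rho_i\nu}$ it is convex in $\nu$, so it is largest at a
vertex of $V$. The rows of $\t\cdot e^{\rho_i\nu}$ sum to at most
$1+\rho_i^2$ once $\rho_i\leq1$. Let $\t_{i,\nu}$ be the HMM obtained
by normalizing these rows. Taking maxima over the vertices, we get
\[
  Q_{\hat\t_n}(y_{1:n})
  ~\leq~ (1+\rho_i^2)^{2n}\max_\nu Q_{\t_{i,\nu}}(y_{1:n})
  ~\leq~ i^{2C^2}\max_\nu Q_{\t_{i,\nu}}(y_{1:n}).
\]
Each ratio $Q_{\t_{i,\nu}}(y_{1:n})/P(y_{1:n})$ is a non-negative
supermartingale in $n$ that starts at $1$. So it ever exceeds $i^2$
with probability at most $i^{-2}$. There are finitely many vertices,
and Borel--Cantelli gives $\Delta_n(\Phi)\geq-(2C^2+2)\log i$ for
large $n$.

3. Every hidden path passes through the single state at position $-2$
once per block. So the blocks are independent under $\hat\t_n$, with
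some law $p_n$. Let $p$ be the true block law and $\hat p_n$ the
empirical law of the $n'\leq n$ complete blocks. The incomplete
blocks at the two ends contribute $O(1)$, and so
\[
  \Delta_n(\Phi^*) ~=~ n'\sum_b\hat p_n(b)\log\frac{p(b)}{p_n(b)}+O(1)
  ~\leq~ n'\,\mathrm{KL}(\hat p_n\|p_n)+O(1).
\]
The law $p$ is positive on the finite set of blocks. Both $p_n$ and
$\hat p_n$ are within $O(\sqrt{(\log\log n)/n})$ of it. The divergence
is therefore $O((\log\log n)/n)$.
\end{proof}

We can now state how good the selected state is.

\begin{theorem}[the factor is exactly two]\label{thm:main}
Let $\hat\Phi_n$ minimize $\Cost_n$ over a finite class of maps.
\begin{enumerate}
\item For every source, if the class contains an exact map, then
almost surely, for all large $n$,
\[
  \ell_r(\hat\Phi_n) ~\leq~ 2rh\qquad\mbox{for all }r\geq1.
\]
\item For every $\eps>0$ and every integer $R\geq1$ there are a source
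with $h>0$ and an exact map $\Phi^*$ with the following property. If
the class contains $\Phi^*$ and the penalty is separating, then
almost surely, for all large $n$,
\[
  \ell_r(\hat\Phi_n) ~\geq~ (2-\eps)rh
  \quad\mbox{and}\quad
  \ell_r(\hat\Phi_n) ~\geq~ (1-\eps)rH_1
  \qquad\mbox{for }1\leq r\leq R.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The penalty is $o(n)$. So, by the first part of Lemma
\ref{lem:select}, only exact maps are selected from some time on.
Theorem \ref{thm:ineq} gives the first claim.

For the second claim take the source and the map of Section
\ref{sec:Example}, with $w$ a multiple of $R!$. The map is exact by
Proposition \ref{prop:exact}. If $S(\Phi)>S(\Phi^*)$, then Lemma
\ref{lem:select} gives
\[
  \Cost_n(\Phi)-\Cost_n(\Phi^*) ~\geq~
  pen(n,S(\Phi))-pen(n,S(\Phi^*))-O(\log\log n),
\]
which is eventually positive. So eventually $\hat\Phi_n$ is exact and
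no larger than $\Phi^*$. By (\ref{eq:size}), Proposition
\ref{prop:small} applies to it. For $r\leq R$, (\ref{eq:subadd}) then
gives
\[
  \frac{\ell_r(\hat\Phi_n)}{r\log q} ~\geq~
  \frac{\ell_w(\hat\Phi_n)}{w\log q} ~\geq~
  \Big(1-\frac{2M+2}{M^2+3}\Big)\Big(1-\frac{2d+5}w\Big).
\]
Let $\eps'>0$, and choose $k$, $w$, $M$ and $q$ large, in this order.
The right hand side is then at least $1-\eps'$. By Proposition
\ref{prop:entropy} we also have $h\leq(\frac12+\eps')\log q$ and
$H_1\leq(1+\eps')\log q$. Both bounds follow for small $\eps'$.
Finally, $h>0$ because the blocks are independent and not constant.
\end{proof}

In particular, take a class whose only member is an exact map with
$\ell_r=rh$. Adding $\Phi^*$ to this class nearly doubles the loss of
the selected state.

\paradot{Searching over all machines}
For countable classes, \cite{SH10} points to the penalties of
\cite{GB03}, which are cubic in $S$. Enlarging the class in this way
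does not help.

\begin{proposition}[countable classes]
Let $pen(n,S)=m(S)\log n$, with $m$ strictly increasing and
$m(S)/S^2\to\infty$. Then the second part of Theorem \ref{thm:main}
holds for every class that contains $\Phi^*$, including the class of
all maps.
\end{proposition}

\begin{proof}
For an HMM on $S$ states, the product in (\ref{eq:lik}) depends only
on the transition and emission counts. These take at most
$K_{n,S}=(n+1)^{S^2+S|\Y|}$ values. For a fixed $z_0$, the pairs
$(z_{1:n},y_{1:n})$ with given counts have total probability at most
one under any parameter. Hence
$\sum_{y_{1:n}}\sup_{\t,\mu}Q_\t(y_{1:n})\leq SK_{n,S}$. By Markov's
inequality, the supremum exceeds $n^2S^3K_{n,S}P(y_{1:n})$ with
probability at most $(nS)^{-2}$.

By Borel--Cantelli, for all large $n$ and all maps at once we have
$\Delta_n(\Phi)\geq-CS(\Phi)^2\log n$, where $C$ depends only on
$|\Y|$. By the third part of Lemma \ref{lem:select}, $\Phi^*$
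eventually beats all maps whose size $S$ satisfies
$m(S)-CS^2>m(S(\Phi^*))+1$. Up to renaming of states, only finitely
many maps remain, and Theorem \ref{thm:main} applies to them.
\end{proof}

\section{Side Information And Inexact Maps}\label{sec:Side}

We finish by relaxing two of the assumptions. The factor two survives
side information, but it does not survive approximation.

\paradot{Side Information}
Suppose that the source produces pairs of a side observation and a
symbol $y_t$, and that the maps read both. The criterion $\ICost$ of
\cite{SH10} scores the HMM (\ref{eq:theta}) on $y_{1:n}$ alone. Let $P$
and $h$ now be the law and the entropy rate of the $y$ sequence.
Theorem \ref{thm:ineq} allows arbitrary stationary states, and the
proof of the first part of Lemma \ref{lem:select} applies with windows
of pairs. So, if a finite class contains an exact map, the state
selected by $\ICost$ eventually has $H(y_{t+1}|s_t)\leq2h$. Our
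example with constant side observations shows that this is sharp.

\paradot{Inexact Maps}
One might hope to replace $h$ in the upper bound by the limit of
$\Cost_n/n$. That would give a guarantee for classes without an exact
map. It fails for every constant in place of $2$.

\begin{proposition}[nearly optimal Cost gives no factor]
For every $\eps\in(0,1)$ there are a first order Markov source on six
symbols, with $h>0$, and a map $\Phi$ such that almost surely
\[
  \limsup_{n\to\infty}\frac1n\Cost_n(\Phi) ~\leq~ (1+\eps)h,
  \qquad\mbox{while}\qquad \ell_1(\Phi) ~\geq~ h/\eps.
\]
\end{proposition}

\begin{proof}
Let $y_t=(b_t,e_t)$. The bit $b_t$ flips with probability
$p\leq\frac12$ in each step, where $p$ has binary entropy $\eps/2$.
The flags $e_t\in\{0,1,*\}$ are i.i.d.\ and independent of the bits.
They equal $0$ and $1$ with probability $\rho=K^{-2}$ each, for a
large integer $K$. As $K\to\infty$ we have $h\to\eps/2$.

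Define a counter by $c_t=e_t$ if $e_t\neq*$, and
$c_t=\min(c_{t-1}+1,K)$ otherwise. The state is $(c_t,b_t)$ if $c_t<K$,
and a single sleeping state if $c_t=K$. The last $K$ symbols determine
it. The machine sleeps with probability at least $1-2/K$,
independently of the bits. Hence $\ell_1(\Phi)\geq(1-2/K)\log2$, which
exceeds $h/\eps$ for large $K$.

We bound the likelihood from below by one hidden path that is almost
always awake. Its counter $c'_t$ follows the same rule, except that
it moves from $K$ to $1$ on the flag $*$. A step with $e_t=*$ and
$1\leq c'_{t-1}\leq K-2$ contributes the factor
$(1-2\rho)Pr(b_t|b_{t-1})$ to (\ref{eq:lik}) at $\t(\Phi)$. The other
steps have frequency $O(1/K)$. In each of them the transition has
probability at least $\rho p$ and the emission has probability at
least $\frac13$. For the modified step, this is because the sleeping
state moves to $(1,b)$ with probability $\rho/2$, and $(1,b)$ emits
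$(b,*)$ with probability $(1-2\rho)/(2-2\rho)$. Since
$Q_{\hat\t_n}=e^{o(n)}Q_{\t(\Phi)}$, we obtain
\[
  \limsup_{n\to\infty}\frac1n\Cost_n(\Phi)
  ~\leq~ \frac\eps2+O\Big(\frac{\log(K/p)}K\Big).
\]
This is at most $(1+\eps)h$ for large $K$.
\end{proof}

\section{Conclusions}\label{sec:Conc}

We have determined what the consistency theory of \cite{SH10} implies
for the selected features. When the true distribution is attainable,
the selected state predicts within a factor two of the optimum, and
no smaller factor holds. In our example the selected HMM converges to
the truth, and filtering the history with the limiting HMM predicts
optimally. The state that was meant to replace the history, however,
is nearly useless. By Remark \ref{rem:one}, the loss can be avoided by
keeping the last symbol in the state or by attaching emissions to
transitions. Our alphabets grow as the ratio approaches two, and we
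do not know the best constant for a fixed alphabet.

\end{document}
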